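# A Polyhedral Frobenius Theorem with Unrestricted Columns, and the Oracle Complexity of Integer Optimization in Variable Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjiashvili, Oertel and Weismantel showed how to minimize $f(Wx)$ over the integer solutions of $Ax\le b$, for $W$ with a fixed number $d$ of rows, using an optimization oracle and a fiber oracle. Their number of calls is polynomial in the dimension $n$, the largest entry $\omega$ of $W$ and the largest subdeterminant $\Delta$ of $A$. We show that the optimal degree of this polynomial, for deterministic algorithms, is $\Theta(d^2)$. For convex $f$ and bounded feasible regions we also admit $d$ columns of arbitrary size and a separable convex cost, provided that the fiber oracle minimizes this cost. Finally, we extend their polyhedral Frobenius theorem to mixed-integer sets, with a single lattice and with explicit bounds that do not depend on the columns of the retained variables.

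## 1. The Problem

We consider

$$\min\{f(Wx):\ Ax\le b,\ x\in\mathbb Z^n\}. \tag{P}$$

The data are as follows.

- $A\in\mathbb Z^{m\times n}$, $W\in\mathbb Z^{d\times n}$ and $b\in\mathbb Z^m$. Positive integers $\Delta$ and $\omega$ bound the absolute values of the subdeterminants of $A$ and of the entries of $W$.
- An *optimization oracle* for $f$. Call the intersection of a polyhedron with an affine sublattice of $\mathbb Z^d$ a *piece*. Given a piece, the oracle returns a minimizer of $f$ on it together with its value, or reports that there is none.
- A *fiber oracle*. For $y\in\mathbb Z^d$ it finds a feasible $x$ with $Wx=y$ whenever one exists.

We also study the wider problem

$$\min\Big\{f(y)+\sum_{i}\varphi_i\big((Mx+By)_i\big):\ Mx+By\le b,\ x\in\mathbb Z^n,\ y\in C\cap\mathbb Z^d\Big\}. \tag{E}$$

Here $M$ and $B$ are integer matrices, and the positive integer $D$ bounds the absolute subdeterminants of $M$. **No bound is imposed on $B$.** The fiber oracle for (E) returns an optimal $x$ for a given $y$, if there is one.

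The constraints $Ax\le b$, $Wx=y$ have this form, with $M$ consisting of the rows of $A$, $W$ and $-W$. A nonsingular submatrix uses at most $d$ rows of $\pm W$. Laplace expansion along these rows shows that we may take

$$D=\Delta(n\omega)^d. \tag{1}$$

The closest earlier results are the following.

- For fixed $d$, problem (P) can be solved with a number of calls polynomial in $n,\omega,\Delta$ (Adjiashvili, Oertel, Weismantel [1]).
- Over a box, $c^Tx+f(Wx)$ can be minimized with $n^d(d\omega)^{O(d^2)}$ calls to a low-dimensional oracle (Dadush, Léonard, Rohwedder, Verschae [6]). Products of simplices are treated by Jansen, Ohnesorge and Schumacher [11]. These algorithms need no fiber oracle, but they rely on the special form of $A$.
- Integer value functions are convex on the cosets of a suitable lattice (Eisenbrand, Rothvoss [7]; Ligthart [15]). Such periodic convexity accommodates separable convex costs and a few arbitrary columns (Koutecký, Lassota, Ligthart [13]). However, for $d$ equations with entries at most $\omega$, the period can be as large as $2^{\Omega(\omega^d)}$ [15]. Enumerating its cosets therefore gives no polynomial bound.

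## 2. Main Results (the optimization view)

The first theorem is in the exact setting of [1]. It determines the degree of the polynomial up to an absolute constant factor.

**Theorem 1.**

(a) *If (P) has an optimal solution, one can be found with $(2n\omega\Delta)^{O(d^2)}$ oracle calls. For fixed $d$, the remaining work is polynomial in $n,\omega,\Delta$ and the input length.*

(b) *For each $d\ge2$ there is $c_d>0$ such that the following holds for infinitely many $\omega$. There are $A,b,W$, with $A$ totally unimodular and $n=O(d^2\log\omega)$, for which every deterministic algorithm that solves (P) for all $f$ makes at least*
$$c_d\,\omega^{\lfloor d/2\rfloor^2/12}$$
*calls to the optimization oracle for some $f$.*

The second theorem weakens the hypotheses when $f$ is convex. Let $F(y)$ be the optimal value of (E) for fixed $y$. Let $G(y)$, for $y\in\mathbb R^d$, be the same value with $x\in\mathbb R^n$. Both are $+\infty$ if $y\notin C$ or no feasible $x$ exists.

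**Theorem 2.** *Let $f$ and all $\varphi_i$ be real-valued and convex, let $C$ be compact and convex, and let $\{x:Mx\le0\}=\{0\}$. There is a list of*
$$O_d\big((nD)^d\big)$$
*points, determined by $n$, $D$ and $G$ alone, that contains the $y$-part of an optimal solution whenever (E) is feasible. Hence this many calls to the fiber oracle, with one evaluation of the objective each, solve (E).*

*For fixed $d$ and under the assumptions (O) below, such a list can be computed in time $(nD)^d$ times a polynomial in the input length.*

**Assumptions (O).** The vector $b$ is integral. The set $C\subseteq[-R,R]^d$ has a strong separation oracle, and $R$ is part of the input. An oracle gives the value and a subgradient of $f$ at rational points. Each $\varphi_i$ has an evaluation oracle and is affine between consecutive integers, which is no restriction for (E). All oracle answers are rational and of polynomially bounded length.

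In particular, by (1), a convex $f(Wx)$ plus a separable convex function of $x$ can be minimized over the integer points of a polytope with $O_d(\Delta^dn^{d^2+d}\omega^{d^2})$ fiber calls. Section 7 shows that for such lists the exponent $d$ of $D$ is optimal, and the exponent $d^2$ of $\omega$ cannot be lowered below $d^2-d$. It also shows that convexity of $f$ cannot be dropped.

## 3. The Approach

We compare the two projections

$$\mathcal R=\{y\in\mathbb R^d:\ \exists x\in X,\ Mx+By\le b\},\qquad Q=\{y\in\mathbb R^d:\ \exists x\in\mathbb R^n,\ Mx+By\le b\}.$$

Here $X=\mathbb Z^n$, except in Section 5, where $X$ may be mixed-integer. For (P), with $P=\{x:Ax\le b\}$, these sets are $W(P\cap\mathbb Z^n)$ and $WP$.

Near the boundary of $Q$ one has to restrict $y$ to lower-dimensional lattices $p+V\mathbb Z^k$. This replaces $B$ by $BV$ and leaves $M$ unchanged. Our bounds are independent of $B$, so they hold on all these lattices without loss.

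## 4. The Main Tool: Short Steps Along a Line

Write $h\sqsubseteq s$ if each $h_i$ lies between $0$ and $s_i$. The empty determinant counts as a subdeterminant and equals $1$. The first lemma is the decomposition used by Cook, Gerards, Schrijver and Tardos [4].

**Lemma 1.** *Let $L$ be an integer matrix with $r$ columns. Every $z\in\mathbb R^r$ can be written as $z=\sum_{j=1}^r\lambda_jg_j$, with $\lambda_j\ge0$ and $g_j\in\mathbb Z^r$, so that the following hold.*

1. *If $0\le\mu_j\le\lambda_j$ for all $j$, then $\sum\mu_jg_j\sqsubseteq z$ and $\sum\mu_jLg_j\sqsubseteq Lz$.*
2. *Up to sign, each nonzero entry of $Lg_j$ is a subdeterminant of $L$. A nonzero $i$-th entry of $g_j$ is, up to sign, a subdeterminant of $L$ that avoids column $i$.*

*Proof.* Let $\bar L$ be $L$ with the identity matrix appended below it. Consider the cone of all $g$ for which each entry of $\bar Lg$ is zero or has the sign of the corresponding entry of $\bar Lz$. It is pointed and contains $z$. By Carathéodory's theorem, $z$ is a nonnegative combination of at most $r$ extreme rays, which gives the first property.

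Each ray lies in the kernel of $r-1$ independent rows of $\bar L$. Up to sign, it is generated by the vector of signed maximal minors of these rows. This generator has the second property. ∎

From now on let $\rho=(n+1)D$.

**Lemma 2.** *For all $v\in\mathbb Z^d$, $z\in\mathbb R^n$ and $T>0$ there are $g\in\mathbb Z^n$ and $t\in\{1,\dots,D\}$ with*
$$\frac T\rho\,(Mg+tBv)\ \sqsubseteq\ Mz+TBv.$$

*Proof.* Apply Lemma 1 to $L=(M\ \ Bv)$ and the vector $(z,T)$. This gives $(z,T)=\sum_{j=1}^{n+1}\lambda_j(g_j,t_j)$. Each $t_j$ is zero or, up to sign, a subdeterminant of $M$, so $|t_j|\le D$. Some $j$ has $\lambda_jt_j\ge T/(n+1)$. For this $j$ we get $t_j\ge1$ and $\lambda_j\ge T/\rho$. ∎

## 5. Main Result (the geometric view)

Let
$$Q_\gamma=\{y:\ y\pm\gamma e_j\in Q\text{ for }j=1,\dots,d\}.$$
This set contains the center of every $\ell_p$-ball of radius $\gamma$ inside $Q$.

**Theorem 3.** *Let $X=\mathbb Z^{n_1}\times\mathbb R^{n-n_1}$, let $B$ be any integer matrix, let $b$ be any real vector, and put $\gamma=dn(n+1)D^2$. There is a full-dimensional lattice $\Lambda\subseteq\mathbb Z^d$ with $\det\Lambda\le D$ such that*
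$$\mathcal R\cap Q_\gamma=(\mathcal R+\Lambda)\cap Q_\gamma .$$

For (P), the set $\mathcal R$ thus agrees on $Q_\gamma$ with a union of affine lattices of determinant at most $D$. It is $D$-regular in the terminology of [1], so by (1) Theorem 3 contains the polyhedral Frobenius theorem of [1].

Bounds on diagonal Frobenius numbers (Aliev, Henk [2]; Bach, Eisenbrand, Rothvoss, Weismantel [3]; Gribanov, Malyshev, Pardalos [8]) assume a point with large slack in every inequality. Here some inequalities may have small slack everywhere, and these determine $\Lambda$.

*Proof.* We may assume that $Q_\gamma$ contains a point $q^0$.

*Step 1: the lattice.* For each $j$ choose $z_j^\pm\in\mathbb R^n$ with
$$s_j^\pm:=b-Mz_j^\pm-B(q^0\pm\gamma e_j)\ge0.$$
Let $\bar s$ be the average of these $2d$ vectors. Let $I$ be the set of rows with $\bar s_i<nD$, and let $J$ be the set of the other rows. Define
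$$\Lambda=\{v\in\mathbb Z^d:\ B_Iv\in M_I\mathbb Z^n\}.$$

Fix $j$. Lemma 2, with $v=e_j$, $z=z_j^+-z_j^-$ and $T=2\gamma$, gives $g$ and $t\ge1$ such that
$$2dnD\,(Mg+tBe_j)\sqsubseteq s_j^--s_j^+.$$
In a row $i\in I$, the right side has absolute value at most $2d\bar s_i<2dnD$. By integrality, $M_Ig+tB_Ie_j=0$. Hence all columns of $B_I$ lie in $M_I\mathbb R^n$.

It follows that $\Lambda$ is the kernel of a homomorphism from $\mathbb Z^d$ to $(M_I\mathbb R^n\cap\mathbb Z^I)/M_I\mathbb Z^n$. By the Smith normal form, the order of this group is the gcd of the subdeterminants of $M_I$ of order $\operatorname{rank}M_I$. So $\det\Lambda\le D$.

*Step 2: slack in the rows of $J$.* Let $\chi$ be the indicator vector of $J$. We claim that for every $q\in Q_\gamma$ there is $z\in\mathbb R^n$ with
$$Mz+Bq\le b-nD\chi. \tag{2}$$
By Farkas' lemma it suffices to show $\pi^T(b-Bq)\ge nD\,\pi^T\chi$ for each extreme ray $\pi$ of $\{\pi\ge0:\pi^TM=0\}$. The support of $\pi$ is a minimal dependent set of rows. By Cramer's rule we may take $\pi$ integral, with at most $n+1$ nonzero entries, each at most $D$.

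If $\pi^TB=0$, then $\pi^T(b-Bq)=\pi^T\bar s\ge nD\,\pi^T\chi$.

Otherwise $|\pi^TBe_j|\ge1$ for some $j$. Both points $q\pm\gamma e_j$ lie in $Q$ and so satisfy $\pi^T(b-By)\ge0$. Therefore
$$\pi^T(b-Bq)\ge\gamma\ge nD\cdot(n+1)D\ge nD\,\pi^T\chi.$$

*Step 3: rounding.* Let $q=y+v\in Q_\gamma$ with $y\in\mathcal R$ and $v\in\Lambda$. We must show that $q\in\mathcal R$. Choose $x\in X$ with $Mx+By\le b$, and $g\in\mathbb Z^n$ with $M_Ig=-B_Iv$. Put $x'=x+g\in X$. Then $(x',q)$ satisfies the rows in $I$.

Take $z$ from (2). Write $z-x'=\sum_{j=1}^n\lambda_jg_j$ by Lemma 1 with $L=M$, and set
$$\hat x=x'+\sum_j\lfloor\lambda_j\rfloor g_j\in X.$$
Each entry of $M\hat x$ lies between the corresponding entries of $Mx'$ and $Mz$, so $(\hat x,q)$ satisfies the rows in $I$. Moreover $\|M(z-\hat x)\|_\infty\le nD$, so by (2) it satisfies the rows in $J$. ∎

The dependence on $D$ is optimal. The equation $y=Dx$ forces $\det\Lambda\ge D$. For $D\ge3$, the system $y=Dx_1+(D-1)x_2$, $x\ge0$, has Frobenius number $D^2-3D+1$, and $\gamma$ must exceed this number.

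## 6. The Algorithms

### 6.1 Arbitrary functions: proof of Theorem 1(a)

Let $D$ be as in (1) and $\gamma$ as in Theorem 3. Put $\kappa=n\omega\Delta$ and $U=\mathbb Z^d\cap[-\kappa,\kappa]^d$. In this subsection Lemma 1 is used with $L=A$, so that always $Wg_j\in U$. We construct, without recursion, a family of pieces some of whose members have union exactly $\mathcal R$.

*Step 1: points on the faces of $Q$.* This step uses the edge-direction technique of Onn and Rothblum [16]. Partition $\mathbb R^d$ into cells according to the signs of $c^Tv$, $v\in U$. There are at most $(2|U|+1)^d$ cells.

Two vectors $c,c'$ in one cell have the same maximizers on $Q$. Indeed, suppose that $z'\in P$ is better than $z\in P$ for $c'^TW$, and decompose $z'-z$ by Lemma 1. Some term has $\lambda_jc'^TWg_j>0$. Then $z+\lambda_jg_j\in P$ is better than $z$ for $c^TW$ as well.

Solving one linear program per cell therefore gives a set $Y\subseteq Q$ that meets every nonempty face of $Q$, with $|Y|\le(2|U|+1)^d$. The optimal values also give an inequality description of $Q$. This is because the closure of a cell is generated by one-dimensional cells, and the support function of $Q$ is linear on that closure if it is finite on the cell.

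*Step 2: every point is near a flat through $Y$.* Let $y\in Q$. We claim that there are $w\in Y$ and linearly independent $v_1,\dots,v_k\in U$, with $0\le k\le d$, such that
$$y\pm\gamma v_i\in Q\ \text{ for all } i,\qquad \operatorname{dist}_\infty\big(w,\ y+\operatorname{span}(v_1,\dots,v_k)\big)\le nd\gamma\kappa. \tag{3}$$

Write $y$ as a convex combination of at most $d+1$ points of $Y$ plus a recession direction of $Q$. One of these points, $w$, has weight at least $1/(d+1)$. Hence $y'=y+(y-w)/d$ lies in $Q$. Take preimages $z,z'\in P$ of $w,y'$ and decompose $z'-z=\sum_j\lambda_jg_j$. Then
$$y=w+\frac d{d+1}\sum_j\lambda_jWg_j.$$
If $\lambda_j\ge(d+1)\gamma$, the coefficient of $Wg_j$ can be changed by $\pm\gamma$ without leaving $[0,\lambda_j]$, so $y\pm\gamma Wg_j\in Q$. Let the $v_i$ be a maximal independent subset of these vectors $Wg_j$. Each of the at most $n$ other terms has norm at most $d\gamma\kappa$. This proves (3).

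*Step 3: the pieces.* For $V=(v_1,\dots,v_k)$ put
$$Z(p,V,t)=\{y\in p+tV\mathbb Z^k:\ y\pm\gamma v_i\in Q\text{ for all }i\}.$$
Let $\mathcal Z$ consist of all these sets for which the columns of $V$ are independent vectors of $U$, the integer $t$ lies in $[1,D]$, and $p\in\mathbb Z^d$ is within $\ell_\infty$-distance $2nd\gamma\kappa$ of $Y$. Since $D\le\kappa^d$,
$$|\mathcal Z|\le|Y|\,(4nd\gamma\kappa+1)^d\,(|U|+1)^d\,D=(2\kappa)^{O(d^2)}.$$

We claim that every $y\in\mathcal R$ lies in a member of $\mathcal Z$ that is contained in $\mathcal R$. Take $w$ and $V$ from (3). If $k=0$, then $\{y\}\in\mathcal Z$.

Otherwise apply Theorem 3 to the system $Ax\le b$, $Wx=y+Vu$, with retained variables $u\in\mathbb R^k$. Its threshold is at most $\gamma$, and $u=0$ admits an integer $x$. With $t=\det\Lambda\le D$ we have $t\mathbb Z^k\subseteq\Lambda$, and so
$$y\in Z(y,V,t)\subseteq\mathcal R.$$
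By (3), some $p\in y+tV\mathbb Z^k$ is within distance $nd\gamma\kappa+dD\kappa\le2nd\gamma\kappa$ of $w$. Then $Z(y,V,t)=Z(p,V,t)\in\mathcal Z$.

*Step 4: the calls.* As in [1], we generate candidates and then test them.

- Call the optimization oracle on each member of $\mathcal Z$.
- Call the fiber oracle on each point returned.
- Output the best feasible solution found.

An optimal $y$ lies in a member contained in $\mathcal R$, and on that member the oracle returns an optimal point. If the oracle accepts only full-dimensional lattices, extend $tV$ by unit vectors to a basis of $\mathbb R^d$ and add the equations of $p+V\mathbb R^k$ to the polyhedron. ∎

### 6.2 Convex functions: proof of Theorem 2

The function $G$ is convex, and $G\le F$ on $\mathbb Z^d$. Finite values of both are attained, because the fibers are bounded.

Ligthart [15] studies value functions along lines, on the cosets of a common period. We also work along lines, but compare $F$ with $G$ and need no common period. The exchange argument is the one familiar from Hochbaum and Shanthikumar [10].

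**Lemma 3.** *If $y^*$ minimizes $F$ on $\mathbb Z^d$ and $F(y^*)<\infty$, then*
$$G(y^*+\rho v)\le G(y^*+2\rho v)\qquad\text{for all }v\in\mathbb Z^d.$$

*Proof.* We may assume that $\tau=G(y^*+2\rho v)$ is finite. Let $T$ be the least nonnegative integer with $G(y^*+Tv)\le\tau$. By convexity it suffices to show that $T<\rho$.

Suppose $T\ge\rho$. Let $x^*$ attain $F(y^*)$ and let $z$ attain $G(y^*+Tv)$. Put $s=Mx^*+By^*$ and $s'=Mz+B(y^*+Tv)$. Lemma 2 gives $g\in\mathbb Z^n$ and an integer $t$ with $1\le t\le D\le T$ and
$$h:=Mg+tBv\sqsubseteq s'-s.$$
Thus $(x^*+g,\,y^*+tv)$ is feasible for (E), and $(z-g,\,y^*+(T-t)v)$ is feasible for its relaxation. By convexity,
$$\varphi_i(s_i+h_i)+\varphi_i(s_i'-h_i)\le\varphi_i(s_i)+\varphi_i(s_i'),$$
$$f(y^*+tv)+f(y^*+(T-t)v)\le f(y^*)+f(y^*+Tv).$$
Summing gives
$$F(y^*+tv)+G(y^*+(T-t)v)\le F(y^*)+G(y^*+Tv).$$
Since $F(y^*+tv)\ge F(y^*)$, we get $G(y^*+(T-t)v)\le\tau$. This contradicts the choice of $T$. ∎

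Let $S_\infty$ be the finite set of integer points at which $G$ is finite. Choose an integer vector $w$ such that $w^Ty$ is injective on $S_\infty$, and add $\varepsilon w^Ty$ to $f$. For small $\varepsilon>0$, the new $G$ is injective on $S_\infty$, and every minimizer of the new $F$ minimizes the old one. Order $S_\infty$ by increasing $G$. This order does not depend on $\varepsilon$.

Let $S$ be the shortest initial segment of $S_\infty$ that meets every coset of $2\rho\mathbb Z^d$ in $\mathbb Z^d$. If there is none, let $S=S_\infty$. If $S$ is empty, (E) is infeasible.

We use Khinchine's flatness theorem. It says that a convex body in $\mathbb R^d$ with no integer point in its interior has width at most a constant $\mathrm{Flt}(d)$ along some nonzero integer vector.

**Lemma 4.** *Let $S\neq\emptyset$. Every $y^*$ as in Lemma 3 equals $2y'-y''$ for some $y',y''\in S$. Moreover, $S$ has width at most $2\rho\,\mathrm{Flt}(d)$ along some primitive $c\in\mathbb Z^d$.*

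*Proof.* By convexity of $G$, we have $\operatorname{conv}(S)\cap\mathbb Z^d=S$.

If $S$ misses a coset, then $y^*\in S_\infty=S$, and $\operatorname{conv}S$ misses that coset as well.

Otherwise $S$ contains a point $y''=y^*+2\rho v$ with $v\in\mathbb Z^d$. By Lemma 3 it also contains $y'=y^*+\rho v$, and $y^*=2y'-y''$. The last point of $S$ is the only point of its coset in $S$. It is a vertex of $\operatorname{conv}S$, because its $G$-value is strictly the largest.

In both cases the interior of $\operatorname{conv}S$ misses a translate of $2\rho\mathbb Z^d$. If $\operatorname{conv}S$ is full-dimensional, apply the flatness theorem after scaling. If not, it has width zero along some integer vector. ∎

We now branch in the manner of Lenstra [14].

- Determine $S$ and $c$. By Lemma 4, $c^Ty^*$ lies in a known interval of length at most $6\rho\,\mathrm{Flt}(d)$.
- For each integer $\beta$ in this interval, write the integer solutions of $c^Ty=\beta$ as $y=p+Vu$ with $u\in\mathbb Z^{d-1}$, and recurse on $u$.
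- In dimension zero, add the remaining point to the list.

Each subproblem has the form (E) with the same matrix $M$, and hence the same $\rho$. A global minimizer is also a minimizer of any subproblem that contains it, so it reaches the list. The depth is $d$ and each node has $O_d(\rho)$ children. The list therefore has $O_d(\rho^d)$ points, and it depends only on $\rho$ and the ordered set $S_\infty$.

*Running time.* Fix $d$ and assume (O). We use two known results.

- In fixed dimension one can find, in oracle-polynomial time, an integer point of a compact convex set given by a strong separation oracle and an enclosing ball, or decide that there is none [5, Theorem 7.1.2].
- For rational polyhedra of known facet complexity, separation and linear optimization are polynomially equivalent [9].

The polyhedron
$$\Big\{(x,y,\zeta):\ Mx+By\le b,\ \|y\|_\infty\le R,\ \sum_i\varphi_i((Mx+By)_i)\le\zeta\Big\}$$
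has polynomial facet complexity and a polynomial separation routine. By the second result, so does its projection to $(y,\zeta)$. Together with the oracles for $f$ and $C$, this gives strong separation for the sets $\{G\le\tau\}$.

The finite values of $F$ and $G$ at integer points have polynomial length, so $w$ and $\varepsilon$ can be chosen of polynomial length. Binary search and the first result then minimize $G$ exactly on each coset of $2\rho\mathbb Z^d$. The largest of these minima determines $S$.

In the same way we can optimize linear functions over $S$. Ellipsoidal rounding of $\operatorname{conv}S$ and basis reduction [9, 14] give a direction whose width is optimal up to a factor depending only on $d$. There are $O_d(\rho^{d-k})$ nodes of dimension $k$, and each treats $(2\rho)^k$ cosets. This proves the time bound. ∎

## 7. Lower Bounds

### 7.1 Proof of Theorem 1(b)

*Step 1: from calls to covers.* Let $N_0$ be the least number of pieces whose union is $\mathcal R$. Let $f$ equal $-2$ outside $\mathcal R$, $-1$ at one hidden point of $\mathcal R$, and $0$ elsewhere.

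An adversary answers a query on a piece not contained in $\mathcal R$ with a point outside $\mathcal R$. Any other nonempty query is answered with an arbitrary point of the piece and the value $0$. After fewer than $N_0-1$ queries, at least two points of $\mathcal R$ lie in no query of the second kind, because single points are pieces. Either could be the hidden point, and the fiber oracle reveals nothing about $f$. So $N_0-1$ calls are necessary, and it remains to make $N_0$ large.

*Step 2: a value function with a gap.* Let $k=\lfloor d/2\rfloor$, and let $H\ge2$ be a power of $2^k$. Put
$$2^r=H^2,\qquad\theta=4H^2,\qquad a_i=2^i\theta+\lfloor2^i/H\rfloor\quad(0\le i<r).$$
Then $a_i\le3H^4$ and $a_i-\sum_{j<i}a_j\ge\theta$.

For a large integer $\ell$, consider the Klee–Minty polytope [12]
$$K=\{x\in\mathbb R^{r+1}:\ 0\le x_0\le\ell,\ \ x_{i-1}\le x_i\le2^i\ell-x_{i-1}\ \ (1\le i\le r)\},$$
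with $\operatorname{cost}(x)=-\sum_{i<r}a_ix_i$. Let $T_i(\xi)=\min\{\xi,2^i\ell-\xi\}$. For $u\in[0,H^2\ell]$, define $x^u\in K$ by $x^u_r=u$ and $x^u_{i-1}=T_i(x^u_i)$. Put $\psi(u)=\operatorname{cost}(x^u)$.

Let $x\in K$ have $x_r=u$, and put $\varepsilon_i=T_{i+1}(x_{i+1})-x_i\ge0$ for $i<r$. Each $T_i$ is 1-Lipschitz, so $x_j-x_j^u\le\sum_{i>j}\varepsilon_i-\varepsilon_j$. Hence
$$\operatorname{cost}(x)-\psi(u)\ \ge\ \sum_i\varepsilon_i\Big(a_i-\sum_{j<i}a_j\Big)\ \ge\ \theta\sum_i\varepsilon_i. \tag{4}$$
So $\psi$ is the value function of a linear program, and it is convex. Moreover, an integer point with $x_r=u$ costs either $\psi(u)$ or at least $\psi(u)+\theta$.

On each interval $[j\ell,(j+1)\ell]$, the coordinates $x_0^u,\dots,x_{r-1}^u$ are affine in $u$ with slopes $\pm1$. Each sign pattern occurs on exactly one interval. The slopes of $\psi$ thus form a set $\Sigma$ of $H^2$ distinct integers, namely
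$$-\sum_ia_i+2\big(\theta\alpha+(\theta H+1)\beta\big),\qquad\alpha,\beta\in\{0,\dots,H-1\}.$$

We need the following property.

$(\ast)$ *For every integer $\mu\ge\theta$, each residue class modulo $\mu$ contains at most $H$ elements of $\Sigma$.*

Indeed, a line meets the $H\times H$ grid in at most $H$ points. A larger class would contain three non-collinear pairs $(\alpha,\beta)$. Their differences have a determinant $\eta$ with $0<|\eta|<2H^2$. Then $\mu$ divides both $2\eta\theta$ and $2\eta(\theta H+1)$, and hence $2\eta$. This is impossible, since $|2\eta|<\theta$.

*Step 3: the instance.* We realize $K$ by a network of the type introduced by Zadeh [17]. Start with one arc $s_0t_0$ of capacity $\ell$, and let $x_0$ be its flow. For $i=1,\dots,r$, add nodes $s_i,t_i$ and four arcs
$$s_is_{i-1},\quad s_it_{i-1},\quad s_{i-1}t_i,\quad t_{i-1}t_i,$$
each of capacity $2^{i-1}\ell$. Let $x_i$ be the total flow on the first two. Require flow conservation at all nodes except $s_r$ and $t_r$.

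Given $x_{i-1}$, the flows on the two middle arcs range independently over $[0,2^{i-1}\ell-x_{i-1}]$. They determine the other two flows, and their sum is $x_i-x_{i-1}$. So the integer flows map onto $K\cap\mathbb Z^{r+1}$. The flow constraints are totally unimodular.

Take $k$ disjoint copies of the network. Record their values $x_r$ in a vector $u\in\mathbb Z^k$, and their total cost in $s\in\mathbb Z$. Let $\mathcal R'$ be the set of pairs $(u,s)$ that arise from integer flows, and let $\Psi(u)=\sum_j\psi(u_j)$. Then $\mathcal R'$ contains $(u,\Psi(u))$ for every integer $u\in[0,H^2\ell]^k$. By (4),
$$\mathcal R'\text{ contains no point }(u,s)\text{ with }\Psi(u)<s<\Psi(u)+\theta. \tag{5}$$

Put $\omega=4H^{4/k}$. Each $a_i$ has at most $k$ digits in base $\omega$. Let $W$ consist of the $k$ rows for $u$ and of $k$ rows holding the signed digits of the arc costs, with a zero row added if $d$ is odd. Add $k-1$ carry variables, restricted only to a sufficiently large interval. Their columns in the digit rows are $\omega e_i-e_{i+1}$.

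The section of $\mathcal R$ in which all digit coordinates but the first vanish is then $\mathcal R'$. Sections of pieces are pieces, so $\mathcal R'$ is a union of $N\le N_0$ pieces. The matrix $A$ is totally unimodular, and $n=k(4r+1)+k-1=O(d^2\log\omega)$. The number $\ell$ enters only through $b$.

*Step 4: a piece that serves many cubes.* We show that $N^3\ge H^k/(2\,k!)^2$ once $\ell$ is large. We may assume that $N\le H^k$. In this step, implied constants depend on $k$ and $H$ but not on $\ell$.

The domain of $\Psi$ consists of $H^{2k}$ cubes of side $\ell$, indexed by their gradients $\sigma\in\Sigma^k$. Let $\Psi_\sigma$ be the affine function that agrees with $\Psi$ on cube $\sigma$. For each cube, some piece contains at least $\ell^k/N$ of the integer points $(u,\Psi(u))$ over it. Hence a single piece $Z$ does so for a set $\Sigma^*$ of at least $H^{2k}/N\ge2$ cubes. For $\sigma\in\Sigma^*$, let $E_\sigma$ be the corresponding set of points $u$.

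Let $\Lambda$ be the lattice generated by $Z-Z$. Since $Z$ is a piece, $Z=\operatorname{conv}(Z)\cap(Z+\Lambda)$. For $\sigma\in\Sigma^*$, define $\Lambda_\sigma$ and $\mu_\sigma\ge0$ by
$$\Lambda_\sigma=\{u:(u,\sigma^Tu)\in\Lambda\},\qquad\mu_\sigma\mathbb Z=\{s-\sigma^Tu:(u,s)\in\Lambda\}.$$

The set $E_\sigma$ lies in a coset of $\Lambda_\sigma$. For large $\ell$ it has more than $(\ell+1)^{k-1}$ points, so it lies in no hyperplane. A triangulation that uses all its points has at least $|E_\sigma|-k\ge\ell^k/(2N)$ simplices, each of volume at least $\det\Lambda_\sigma/k!$ (this is Blichfeldt's argument). Therefore
$$\det\Lambda_\sigma\le N':=2\,k!\,N. \tag{6}$$
The same count shows that $\operatorname{conv}E_\sigma$ has volume $\Omega(\ell^k)$. Its diameter is $O(\ell)$, so it contains a ball of radius $\Omega(\ell)$.

We claim that $\mu_\sigma\ge\theta$. Take another cube $\sigma'\in\Sigma^*$. On it, $\Psi-\Psi_\sigma$ is nonnegative and affine, with nonzero integer gradient. Because of the ball in $\operatorname{conv}E_{\sigma'}$, some point $(u',s')\in Z$ has *height* $s'-\Psi_\sigma(u')=\Omega(\ell)$. In particular $\mu_\sigma>0$.

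Suppose that $\mu_\sigma<\theta$. The pyramid with apex $(u',s')$, whose base is the graph of $\Psi$ over $\operatorname{conv}E_\sigma$, lies in $\operatorname{conv}Z$. Its section at height $\mu_\sigma$ projects onto
$$(1-\varepsilon)\operatorname{conv}E_\sigma+\varepsilon u',\qquad\varepsilon=O(1/\ell).$$
This homothety moves each point by $O(1)$, so the projection still contains a ball of radius $\Omega(\ell)$ inside cube $\sigma$. The points of $Z+\Lambda$ at height $\mu_\sigma$ project onto a coset of $\Lambda_\sigma$. By (6), this coset meets every axis-parallel cube of side $N'$, and hence it meets the ball. So $Z$ contains a point $(u,\Psi(u)+\mu_\sigma)$, contradicting (5).

*Step 5: counting.* We have $\det\Lambda=\mu_\sigma\det\Lambda_\sigma$. By (6), $\mu_\sigma$ therefore takes at most $N'$ values on $\Sigma^*$.

Fix one such value $\mu=\mu_{\sigma^0}$. If $\mu_\sigma=\mu$, then $(\sigma^0-\sigma)^Tu\equiv0\pmod\mu$ for all $u\in\Lambda_{\sigma^0}$. So $\sigma^0-\sigma$ defines a homomorphism $\mathbb Z^k/\Lambda_{\sigma^0}\to\mathbb Z/\mu\mathbb Z$, and this homomorphism determines $\sigma$ modulo $\mu$. There are at most $N'$ such homomorphisms. By $(\ast)$, each arises from at most $H^k$ vectors $\sigma$. Altogether,
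$$H^{2k}/N\le|\Sigma^*|\le N'^2H^k.$$
Hence
$$N_0\ge N\ge(2\,k!)^{-2/3}H^{k/3}=(2\,k!)^{-2/3}(\omega/4)^{k^2/12}.$$
Together with Step 1, this proves the claim for all large $H$. ∎

### 7.2 The limits of Theorem 2

In the first two examples the objective is zero. A hidden vector $p$ determines the only feasible $y$, while $G$ is zero on all of $C$ for every $p$. A list determined by $G$ must therefore contain every possible $y$.

*The exponent of $D$.* Let $D$ be even, $C=[0,D/2]^d$ and $p\in C\cap\mathbb Z^d$. Take one variable $x$ with
$$0\le2x\le1,\qquad|y_j-p_j|\le Dx\quad(j=1,\dots,d).$$
The value $x=1/2$ is feasible for every $y\in C$, but integrality forces $y=p$. The list needs $(D/2+1)^d$ points.

*The exponent of $\omega$.* Let $\beta=\omega-1\ge2$ and $N=\beta^d$. Put $v_i=\beta e_i-e_{i+1}$, with $e_{d+1}=0$, and $c_i=\beta^{i-1}+\dots+\beta^{d-1}$. Then $c^Tv_i=N$, $\gcd(c_1,N)=1$ and $e_1=\sum_i\beta^{-i}v_i$. Let
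$$C=\{y\in\operatorname{cone}(v_1,\dots,v_d):\ c^Ty=(N-1)(N+c_1)\}.$$
For $p\in\mathbb Z^d_{\ge0}$ with $\sum_ip_i=N-1$, consider
$$y=\sum_ix_iv_i+\sum_ix_i'(v_i+e_1),\qquad0\le x_i\le2N,\quad0\le x_i'\le p_i.$$
Here $\Delta=1$, and the entries of $W$ are at most $\omega$. Every $y\in C$ has a real solution with $x'=0$.

For an integer solution, reducing $c^Ty$ modulo $N$ gives $\sum_ix'_i=N-1$. Hence $x'=p$ and $x=0$, and $y=(N-1)e_1+\sum_ip_iv_i$, which lies in $C$. Distinct $p$ give distinct $y$. The list needs $\binom{N+d-2}{d-1}=\Omega_d(\omega^{d^2-d})$ points.

*Convexity of $f$.* Let $y=x\in\{1,\dots,R\}$ and $\varphi(x)=2x^2$. Let $f(y)=-2\max\{y,0\}^2$, lowered by $1$ at a hidden point $p\in\{1,\dots,R\}$. The optimum is $p$. On the integers $f$ is nonincreasing, so the optimization oracle can answer with the largest point of a piece, which tests only one candidate. A deterministic algorithm thus needs $R-1$ calls, although $n=d=D=1$.

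## 8. Future Work

- The constants in the two exponents of Theorem 1 are far apart. What is the true constant?
- The bound $\omega^{d^2-d}$ concerns lists determined by the relaxation. For convex $f$, can an adaptive algorithm solve (P) with $(2n\omega\Delta)^{O(d)}$ fiber calls for every matrix $A$?
- Theorem 3 covers mixed-integer projections, but both algorithms use the integrality of $y$. Do they extend to continuous $y$?

## References

1. D. Adjiashvili, T. Oertel, R. Weismantel. A polyhedral Frobenius theorem with applications to integer optimization. *SIAM J. Discrete Math.* 29 (2015), 1287–1302. Also presented in a talk of June 2, 2014.
2. I. Aliev, M. Henk. Feasibility of integer knapsacks. *SIAM J. Optim.* 20 (2010), 2978–2993.
3. E. Bach, F. Eisenbrand, T. Rothvoss, R. Weismantel. Forall-exist statements in pseudopolynomial time. arXiv:2311.07214.
4. W. Cook, A. M. H. Gerards, A. Schrijver, É. Tardos. Sensitivity theorems in integer linear programming. *Math. Program.* 34 (1986), 251–264.
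5. D. Dadush. *Integer Programming, Lattice Algorithms, and Deterministic Volume Estimation.* PhD thesis, Georgia Institute of Technology, 2012.
6. D. Dadush, A. Léonard, L. Rohwedder, J. Verschae. Optimizing low dimensional functions over the integers. IPCO 2023, 115–126.
7. F. Eisenbrand, T. Rothvoss. A parameterized linear formulation of the integer hull. arXiv:2501.02347.
8. D. Gribanov, D. Malyshev, P. Pardalos. Diagonal Frobenius number via Gomory's relaxation and discrepancy. arXiv:2509.05629.
9. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
10. D. S. Hochbaum, J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM* 37 (1990), 843–862.
11. K. Jansen, F. Ohnesorge, B. Schumacher. Canonical truncation for mixed-integer and combinatorial n-fold optimization. arXiv:2611.16820.
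12. V. Klee, G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, Academic Press, 1972, 159–175.
13. M. Koutecký, A. Lassota, K. Ligthart. 4-block integer programming is in FPT. arXiv:2609.26746.
14. H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8 (1983), 538–548.
15. K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330.
16. S. Onn, U. G. Rothblum. Convex combinatorial optimization. *Discrete Comput. Geom.* 32 (2004), 549–566.
17. N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Program.* 5 (1973), 255–266.
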